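# A 4.92-Approximation for Stochastic Steiner Forest

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the two-stage *stochastic Steiner forest* problem in undirected graphs. Edges may be bought before a random set of demand pairs is revealed, or afterwards at λ times their cost. Gupta and Kumar showed that this problem has a constant-factor approximation, with a large constant. We give a randomized 4.92-approximation, which draws O(λ) samples in expectation and runs in expected time polynomial in λ and the size of the graph. A variant gives a 5.2-approximation when each scenario is an arbitrary 0-1 proper function, which includes stochastic T-joins and point-to-point connection.

**Keywords:** Approximation Algorithms, Stochastic Optimization, Network Design

## 1. INTRODUCTION

In two-stage stochastic optimization, part of a solution is bought when only the distribution of the requirements is known. The rest is bought later, at a higher price. A basic network design problem of this kind is *Stochastic Steiner Forest*. We are given an undirected graph $G=(V,E)$ with edge costs $c_e$, a distribution $\pi$ over sets of vertex pairs, and an inflation factor $\lambda\ge1$ common to all edges. We first buy a set $E_0$. Then a scenario $D$ is drawn from $\pi$, and we buy a set $E_D$ such that $E_0\cup E_D$ connects every pair of $D$. We minimize

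$$c(E_0)+\lambda\cdot\mathbf E_{D\leftarrow\pi}[c(E_D)].\tag{1.1}$$

Gupta and Kumar [8] gave the first constant-factor approximation, without computing the constant. They later gave a sampling algorithm with a better, but still large, constant [9]. We prove the following.

**Theorem 1.1** *There is a randomized algorithm for Stochastic Steiner Forest with expected cost at most $4.92\cdot\mathsf{OPT}$. It needs only samples from $\pi$, draws fewer than $1.6\lambda$ of them in expectation, and runs in expected time polynomial in $\lambda$ and the size of the graph. If $\pi$ is listed explicitly, the time is polynomial in the input size.*

Our starting point is boosted sampling [11]: draw about λ scenarios and buy a forest for them. The difficulty is that this forest has many components. A new scenario may have to join several of them, and its own share of the dual solution does not pay for doing so.

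We keep a potential on the components that does pay for joining them. After buying the initial forest, we draw further scenarios, and buy their second-stage solutions at first-stage prices. The potential can be spent only once. Hence, if we stop at a suitable random time, the next scenario is unlikely to need much of it.

The constant comes from using two different moat-growing processes. The initial forest and the potential come from a *timed* process, in which moats may grow after their demands are met. The augmentations come from the *ordinary* process, in which every growing moat separates a demand. There we can charge to an optimal solution more carefully. A moat needed by just one sample is either crossed twice by the optimal edges, or crossed by an edge that no other sample uses. So edges shared between samples are charged at half the usual rate.

The method extends to the constrained forest problems of Goemans and Williamson [6].

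**Theorem 1.2** *Suppose that each scenario in (1.1) is a 0-1 proper function, given by an evaluation oracle. Then there is a randomized algorithm with expected cost at most $5.2\cdot\mathsf{OPT}$. It draws fewer than $1.8\lambda$ samples in expectation, and runs in expected time polynomial in $\lambda$ and the size of the graph.*

Both guarantees are relative to the integral optimum.

### 1.1 Related Work

Steiner forest has a 2-approximation by moat growing [1, 6]. Ahmadi et al. [2] broke the factor 2, and Gupta and Traub [12] obtained 1.994. Boosted sampling is due to Gupta, Pál, Ravi and Sinha [11]. Fleischer et al. [5] used sampling to obtain the factor 5 for two special cases of our problem: multicommodity rent-or-buy and unrooted stochastic Steiner tree. For the general problem, the closest works are [8, 9]. We know of no published guarantee for it as small as 5.

We borrow several ideas. Timed moat growing comes from [10, 14]. The deadlines in Phase I are those of Könemann, Leonardi, Schäfer and van Zwam [14], and Theorem 4.1 is their bound when the requirements are pairs. Deactivation times and the resulting classes appear in [2, 12]. So does the observation that a minimal solution never crosses a non-separating set exactly once.

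Lemma 3.1 refines the degree argument of [6]; versions with contracted edges appear in [12, Lemma 3.6] and [3, Lemma 2]. Potentials that sum the widths of components are used in [9, 7]. Treating shared and unshared optimal edges differently is in the spirit of core detouring [4]. The exponential stopping rule is that of randomized ski rental [13]. The proofs below are self-contained.

## 2. NOTATION AND PRELIMINARIES

We assume that $G$ is connected and, after contracting free edges, that all costs are positive. Let $d$ denote shortest-path distance. An edge *crosses* a set $S$ if it has exactly one end in $S$. The *components* of an edge set $F$ are those of $(V,F)$.

A function $h:2^V\to\{0,1\}$ is *proper* if $h(V)=0$, $h(S)=h(V\setminus S)$ for all $S$, and $h(A\cup B)\le\max\{h(A),h(B)\}$ for disjoint $A,B$. Call $S$ *neutral* if $h(S)=0$. We often use two consequences of the definition:

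- A disjoint union of neutral sets is neutral.
- If $A\subseteq S$ are both neutral, then so is $S\setminus A$.

An edge set *satisfies* $h$ if all its components are neutral. It then crosses every set that is not neutral. We identify a set $D$ of pairs with the proper function $h_D$ that equals 1 on the sets separating some pair of $D$.

**Claim 2.1** *Let $F$ be an inclusion-minimal edge set satisfying $h$. If exactly one edge of $F$ crosses $S$, then $h(S)=1$.*

PROOF. Deleting this edge splits its component into $T_1\subseteq S$ and $T_2\subseteq V\setminus S$. The set $S\setminus T_1$ is a union of components of $F$, so it is neutral. If $S$ were neutral, then $T_1$ and hence $T_2$ would be neutral, contradicting minimality. □

### 2.1 Samples and the Optimal Solution

Fix an optimal solution. For each scenario $h$, choose a minimal set $H_h$ satisfying $h$ among the edges that this solution owns in scenario $h$. Put $\omega_e=\lambda\Pr_{h\leftarrow\pi}[e\in H_h]$. An edge is bought either in the first stage or in every scenario that uses it, so

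$$\mathsf{OPT}\ge\sum_e c_e\min\{1,\omega_e\}.\tag{2.1}$$

A *sample of rate $r$* is a list $R$ of independent draws from $\pi$, whose length is Poisson with mean $r\lambda$. Repeated scenarios count as different members. We write $R+h$ and $R-h$ for adding and removing one member. Let $f\ge0$ be a function that ignores the order of the list. Conditioning on the length gives the standard identity

$$\mathbf E\sum_{h\in R}f(R-h,h)=r\lambda\cdot\mathbf E\,f(R,h'),\tag{2.2}$$

where $h'$ is an independent draw from $\pi$.

Let $H(R)=\bigcup_{h\in R}H_h$. Let $P(R)$ be the set of *private* edges, which lie in $H_h$ for exactly one member $h$ of $R$. The number of members using $e$ is Poisson with mean $r\omega_e$. Hence

$$L(r):=\mathbf E\,c(H(R))=\sum_e c_e(1-e^{-r\omega_e}),\qquad
L_1(r):=\mathbf E\,c(P(R))=\sum_e c_e\,r\omega_e\,e^{-r\omega_e}.\tag{2.3}$$

### 2.2 Moat Growing

A *run* maintains values $y_S$, initially zero. The *load* of an edge is the sum of $y_S$ over the sets it crosses, and the edge is *tight* when its load equals its cost. The *moats* at time $\tau$ are the components of the tight edges. At each time we first merge along all tight edges. We then raise $y_S$ at unit rate for every *active* moat $S$. No load ever exceeds the cost of its edge.

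We use two rules for activity:

- In the *$h$-run* of a proper function $h$, a moat $S$ is active if $h(S)=1$.
- In the *$\ell$-run* of a vector of *deadlines* $\ell\in\mathbb R_{\ge0}^V$, a moat is active at time $\tau$ if it contains a vertex $v$ with $\ell_v>\tau$.

In any run, summing the loads along a shortest path shows:

$$\text{if $u,v$ lie in different active moats throughout $[0,\tau)$, then } d(u,v)\ge2\tau.\tag{2.4}$$

In the $h$-run, let $t^h_v$ be the first time at which the moat of $v$ is inactive. Consider a moat $S$ at time $\tau$. If $S$ is active, its *core* is $\{v\in S:t_v^h>\tau\}$. If $S$ is inactive and $\{v\in S:t^h_v=\tau\}$ is nonempty, this set is a *class of time $\tau$*.

Every moat is thus a disjoint union of classes and, if it is active, its core. As time passes, cores unite into larger cores or into classes. Classes never change.

**Claim 2.2** *Classes are neutral, and cores are not. In particular, cores are nonempty. A class of time $\tau>0$ contains two vertices at distance at least $2\tau$.*

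PROOF. A class is obtained from a neutral moat by removing earlier classes, so it is neutral by induction. A neutral core would therefore make its moat neutral, which is impossible. A class of time $\tau>0$ is a union of cores from just before $\tau$. Being neutral, it contains at least two of them, and (2.4) applies. □

Suppose $h$ describes a single pair $\{u,v\}$. Then $t^h_u=t^h_v=d(u,v)/2$, and all other times are zero. Indeed, only the moats of $u$ and $v$ grow, and until they meet they are the balls of radius $\tau$ around these vertices.

**Claim 2.3** *Suppose $\ell\ge t^h$. At every time, each moat of the $h$-run lies inside a moat of the $\ell$-run. An edge between different moats of the $\ell$-run has at least as much load in that run as in the $h$-run.*

PROOF. We use induction over the event times of both runs. Suppose containment holds before time $\tau$. Whenever the $h$-moat of a vertex was active, its $\ell$-moat contained a core and was active too.

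Take an edge whose ends were in different $\ell$-moats at all times before $\tau$. In either run, its load is the sum over its two ends of the time spent in active moats. This gives the comparison of loads. It follows that an edge that is tight at time $\tau$ in the $h$-run is tight, or inside a moat, in the $\ell$-run. □

## 3. THE ALGORITHM

### 3.1 High-Level Algorithm

The algorithm has parameters $a,b>0$, and we put $\kappa=1/(e^b-1)$. The first stage has two phases. Phase I buys a forest for a sample of rate $a$ and fixes deadlines. Phase II augments this forest for a further sample, of random rate at most $b$. The second stage performs one more augmentation, for the actual scenario.

All these steps use the same pruning procedure. Our potential is the *width* of an edge set $F$ with respect to deadlines $\ell$:

$$W_\ell(F)=2\sum_{Q\text{ component of }F}\ \max_{v\in Q}\ell_v.$$

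Call $v$ *alive* at time $\tau$ if $\ell_v>\tau$. Then $W_\ell(F)/2$ is the integral over time of the number of components containing an alive vertex.

### 3.2 Pruning a Run

Fix a run, a set $F$ of edges already bought, and deadlines $\ell$ such that every active moat always contains an alive vertex. The run need not be the $\ell$-run. A *cluster* at time $\tau$ is a component of $F$ together with the edges tight at time $\tau$. A cluster is *live* if it contains an alive vertex. Let $N(\tau)$ be the number of live clusters.

**Lemma 3.1** *In polynomial time we can find an edge set $A$, disjoint from $F$, such that:*

*(i) $F\cup A$ connects $u$ and $v$ whenever they share a cluster at some time $\tau\le\min\{\ell_u,\ell_v\}$;*

*(ii) $c(A)+W_\ell(F\cup A)\le2\int_0^\infty N(\tau)\,d\tau$.*

PROOF. Scan the edges in the order in which they become tight, breaking ties in a fixed way. Retain an edge if its ends are not connected by $F$ and the edges retained earlier. Let the retained edges be $e_1,\dots,e_m$, with times $\tau_1\le\dots\le\tau_m$. Let $\mathcal C_i$ be the set of components of $F\cup\{e_1,\dots,e_i\}$.

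We build $A$ for $i=m,\dots,1$. Let $M_i$ consist of the vertices with $\ell_v\ge\tau_i$ and the ends of the edges $e_j\in A$ with $j>i$. Put $e_i$ in $A$ if both sets of $\mathcal C_{i-1}$ that it joins meet $M_i$. With $M_0=V$, we have $M_i\subseteq M_{i-1}$. We claim:

$(*)$ *Two vertices of $M_i$ in the same set of $\mathcal C_i$ are connected by $F\cup(A\cap\{e_1,\dots,e_i\})$.*

This is clear for $i=0$. For $i\ge1$, it follows by induction if the two vertices share a set of $\mathcal C_{i-1}$. Otherwise $e_i$ joins their sets, so $e_i\in A$. Its ends then lie in $M_{i-1}$, and we apply induction on both sides. This proves $(*)$. Taking $i$ to be the number of retained edges tight by time $\tau$ gives (i).

For (ii), fix $\tau$ and define $i$ in the same way. The edges $e_j\in A$ with $j>i$ form a forest $\Gamma$ on the clusters.

We first show that every leaf $C$ of $\Gamma$ is live. Let $e_j$ be its edge, with end $v\in C$. Since $e_j\in A$, the set of $\mathcal C_{j-1}$ containing $v$ also contains some $u\in M_j$. Both $u$ and $v$ lie in $M_{j-1}$. By $(*)$, they are connected by $F\cup(A\cap\{e_1,\dots,e_{j-1}\})$. None of these edges crosses $C$, so $u\in C$. As $C$ is a leaf, $u$ is not an end of a later edge of $A$. Hence $\ell_u\ge\tau_j>\tau$, and $C$ is live.

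Consequently, in a tree of $\Gamma$ with $k\ge1$ live clusters, their degrees sum to at most $2(k-1)$. By $(*)$, all alive vertices of such a tree lie in one component of $F\cup A$. An edge of $A$ that crosses a moat is an edge of $\Gamma$, and every active moat lies in a live cluster. Therefore

$$\sum_{S\text{ active at }\tau}|\{e\in A: e\text{ crosses }S\}|\le2N(\tau)-2K(\tau),$$

where $K(\tau)$ counts the components of $F\cup A$ with an alive vertex. The edges of $A$ end up tight, so the left side integrates to $c(A)$. The term $2K$ integrates to $W_\ell(F\cup A)$. □

**Corollary 3.2** *Suppose $\ell=\max\{\ell^0,t\}$ coordinatewise. Let $\xi$ be the integral over $\tau$ of the number of moats that contain a vertex with $t_v>\tau$ but none with $\ell^0_v>\tau$. Then*

$$c(A)+W_\ell(F\cup A)\le W_{\ell^0}(F)+2\xi.$$

PROOF. A live cluster contains either one of these moats, or a component of $F$ having a vertex with $\ell^0_v>\tau$. □

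### 3.3 Phase I: Buying the Initial Forest

Draw a sample $R$ of rate $a$. Set

$$\ell_v=\max\{d(u,v)/2:\{u,v\}\text{ is a pair in some member of }R\},$$

with $\ell_v=0$ if there is no such pair. Apply Lemma 3.1 to the $\ell$-run, with deadlines $\ell$ and $F=\emptyset$. Buy the resulting set $F_0$. The sample $R$ and the deadlines $\ell$ stay fixed from now on.

### 3.4 Phase II: Buying Augmentations

Given bought edges $F$ and a scenario $D$, we define $\mathsf{Aug}(F,D)$. It is empty if $F$ satisfies $D$. Otherwise it is computed as follows.

**Step 1.** Perform the $h$-run, where $h$ describes all pairs of $R+D$. This run takes place in $G$ and ignores $F$.

**Step 2.** Let $t_v$ be the first time at which the moat of $v$ contains all partners of $v$ in $D$. Thus $t_v=0$ if $v$ has none.

**Step 3.** Apply Lemma 3.1 to this run, with bought edges $F$ and deadlines $\max\{\ell,t\}$. Return the resulting set.

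Lemma 4.3 checks that Step 3 is legitimate.

Let fresh scenarios arrive in a Poisson process of intensity $\lambda$ on $[0,b]$. Starting from $F_0$, each arrival $D$ replaces the current set $F$ by $F\cup\mathsf{Aug}(F,D)$. Let $F_s$ be the set at time $s$ of this process.

Independently choose $s\in[0,b]$ with density $\kappa e^s$. The first-stage solution is $F_s$. In the second stage, for scenario $D$, we buy $\mathsf{Aug}(F_s,D)$.

## 4. ANALYSIS OF THE ALGORITHM

We first bound the dual of a timed run, which pays for Phase I and for the initial width. We then bound the purchases of Phase II. Finally, the stopping rule turns these estimates into a bound on both stages.

### 4.1 Bounding the Timed Dual

For single pairs, the next theorem is due to [14]. We prove it for proper functions, as Section 5 needs that form.

**Theorem 4.1** *Let $H$ satisfy the proper functions $h_1,\dots,h_k$, and let $\ell=\max_i t^{h_i}$. Then the $\ell$-run has $\sum_S y_S\le c(H)$.*

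PROOF. Let $Y_0,Y_1,Y_2$ be the sums of $y_S$ over the sets crossed by zero, one, and at least two edges of $H$, respectively. Summing loads gives $Y_1+2Y_2\le c(H)$. It suffices to prove

$$2Y_0+Y_1\le c(H).\tag{4.1}$$

At time $\tau$, the cores of the $h_i$-run and its classes so far partition $V$. Call these sets the *$i$-parts*. The *$i$-blocks* form the finest partition coarser than both the $i$-parts and the components of $H$. Blocks only merge as time passes. By Claim 2.3, every moat of the $\ell$-run is a union of $i$-parts. If no edge of $H$ crosses it, it is a union of $i$-blocks.

*Constructing regions.* We build disjoint *regions*, each a union of components of $H$. Scan the pairs $(i,v)$ with $t_v^{h_i}>0$ in nonincreasing order of this time. Skip $(i,v)$ if $v$ already lies in a region.

Otherwise, let $\sigma$ be the minimum of $t^{h_i}_v$ and the first time at which the $i$-block of $v$ meets an existing region. Initially this block is the component of $v$ in $H$, so $\sigma>0$. Create a region $U$ equal to this block just before time $\sigma$. We call $(i,v,\sigma)$ the *data* of $U$.

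At any time $\tau<\sigma$, the region $U$ is a union of $i$-blocks, and each of them contains a core. Indeed, a block made only of classes never changes. It would have to equal $U$, whereas $v\in U$ lies in a core.

*Assigning uncrossed moats.* Let $S$ be an active moat of the $\ell$-run at time $\tau$ that no edge of $H$ crosses. It contains a vertex $u$ with $\ell_u>\tau$. This vertex lies in a region created while scanning times at least $\ell_u$. Assign $S$, at time $\tau$, to the earliest region $U$ that it meets. The data of $U$ then satisfy $t^{h_i}_v>\tau$.

We claim that $\tau<\sigma$. Otherwise $\sigma\le\tau<t_v^{h_i}$, so the $i$-block of $v$ at time $\tau$ contains $U$ and meets an earlier region. The moat $S$ contains this block, contradicting the choice of $U$.

Hence $S\cap U$ is a nonempty union of $i$-blocks, and it contains a core. It is also a union of components of $H$, and so is neutral for $h_i$. By Claim 2.2, it contains at least two cores.

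*Charging within a region.* Fix $U$ with data $(i,v,\sigma)$, and let $Y_0(U)$ be the dual assigned to it. Choose a minimal $H_i\subseteq H$ satisfying $h_i$. Let $J$ be the set of its edges inside $U$. For $e\in H$, let $z_e$ be the sum of $y_S$ over the sets whose only crossing edge in $H$ is $e$. Write $z_e=z_e^-+z_e^+$ for the amounts grown before and after time $\sigma$.

Let $n(\tau)$ be the number of cores of the $h_i$-run inside $U$ at time $\tau<\sigma$. Suppose a moat $S$ of the $\ell$-run contributes to $z_e^-$ for some $e\in J$. Then $e$ is the only edge of $H_i$ crossing $S\cap U$. By Claim 2.1 this set is not neutral, so it contains a core. Since moats at a given time are disjoint,

$$2Y_0(U)+\sum_{e\in J}z_e^-\le\int_0^\sigma n(\tau)\,d\tau.$$

Now take a moat $M$ of the $h_i$-run, at a time before $\sigma$, whose core lies in $U$. The set $M\cap U$ consists of this core and some classes, so it is not neutral. Some edge of $H_i$ crosses it. This edge lies in $J$ and crosses $M$. Thus the integral above is at most the total load on $J$ at time $\sigma$ in the $h_i$-run.

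This load is at most $c_e-z_e^+$ on each $e\in J$. That is immediate if $z_e^+=0$. Otherwise $e$ still joins different moats of the $\ell$-run at time $\sigma$, and it follows from Claim 2.3. We obtain

$$2Y_0(U)+\sum_{e\in J}z_e\le c(J).$$

The sets $J$ of different regions are disjoint. Sum over the regions, and add $z_e\le c_e$ for the remaining edges of $H$. This gives (4.1). □

### 4.2 Paying for Phase I

**Lemma 4.2** *We have $c(F_0)+W_\ell(F_0)\le2c(H(R))$ and $W_\ell(F_0)\le c(H(R))$.*

PROOF. The deadlines are $\ell=\max_i t^{h_i}$, with one function $h_i$ for each sampled pair, and $H(R)$ satisfies all these functions. Since $F=\emptyset$, the live clusters are exactly the active moats. Lemma 3.1(ii) and Theorem 4.1 give the first inequality.

Let $Q$ be a component of $F_0$ whose largest deadline is $\tau>0$. A vertex attaining this deadline belongs to a class of time $\tau$ in some $h_i$-run. By Claim 2.3 and Lemma 3.1(i), the whole class lies in $Q$. By Claim 2.2, the edges of $Q$ cost at least $2\tau$. Hence $W_\ell(F_0)\le c(F_0)$, and the second inequality follows from the first. □

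### 4.3 Paying for Phase II

Consider the run of Step 1 for $R+D$. Let $\xi(R,D)$ be the sum of $y_S$ over the sets that separate a pair of $D$ but no pair of any member of $R$. This quantity does not depend on the edges already bought.

**Lemma 4.3** *The set $A=\mathsf{Aug}(F,D)$ is well defined, $F\cup A$ satisfies $D$, and*

$$c(A)+W_\ell(F\cup A)\le W_\ell(F)+2\xi(R,D).\tag{4.2}$$

PROOF. This is clear if $F$ satisfies $D$. Otherwise, let $S$ be active at time $\tau$. It separates a pair $\{u,v\}$ of $R+D$, say with $v\in S$.

If the pair belongs to $D$, then $t_v>\tau$. If it belongs to a member of $R$, then $u$ and $v$ lie in different active moats from time zero until some time after $\tau$. By (2.4), $\tau<d(u,v)/2\le\ell_v$. So Lemma 3.1 applies with deadlines $\max\{\ell,t\}$.

The ends of a pair $\{u,v\}\in D$ share a moat by time $\min\{t_u,t_v\}$. Lemma 3.1(i) shows that $F\cup A$ connects them.

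A moat containing a vertex with $t_v>\tau$ separates a pair of $D$, and so is active. If it has no vertex with $\ell_v>\tau$, the argument above shows that it separates no pair of $R$. Thus the quantity $\xi$ in Corollary 3.2 is at most $\xi(R,D)$. Since $W_\ell\le W_{\max\{\ell,t\}}$, the corollary gives (4.2). □

The next lemma is the reason for using the ordinary run in Step 1.

**Lemma 4.4** *For every list $R$,*

$$2\sum_{D\in R}\xi(R-D,D)\le c(H(R))+c(P(R)).$$

PROOF. All terms refer to the same run, namely the one for all pairs of $R$. Their sum is the total dual of the sets $S$ that separate pairs of exactly one member.

Take such a set $S$, with member $D$. Some edge of $H_D$ crosses it. Suppose this edge $e$ is the only edge of $H(R)$ that does. If $e\in H_{D'}$ for another member $D'$, then Claim 2.1 shows that $S$ separates a pair of $D'$, a contradiction. So $e$ is private.

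Thus $S$ is crossed at least twice, if private edges are counted twice. Multiply by $y_S$, sum over these sets, and bound each load by the cost of its edge. □

Let $X$ be the expected sum of $2\xi(R,D)$ over the arrivals $D$ in $[0,b]$. These arrivals are independent of $R$. By (2.2) and Lemma 4.4,

$$X=2b\lambda\,\mathbf E\,\xi(R,D)\le\frac ba\bigl(L(a)+L_1(a)\bigr).\tag{4.3}$$

Summing (4.2) over the arrivals, and dropping the nonnegative final width, gives

$$\mathbf E\,c(F_b)\le\mathbf E\bigl[c(F_0)+W_\ell(F_0)\bigr]+X.\tag{4.4}$$

### 4.4 Paying for Both Stages

**Lemma 4.5** *The expected total cost is at most $(2+\kappa)L(a)+(1+\kappa)X$.*

PROOF. Put $C(s)=\mathbf E\,c(F_s)$ and $\rho(s)=\lambda\,\mathbf E\,c(\mathsf{Aug}(F_s,D))$, where $D$ is a fresh scenario. If we stop at $s$, the expected total cost is $C(s)+\rho(s)$.

Phase II buys these same augmentations at intensity $\lambda$, so $C(s)=C(0)+\int_0^s\rho$. As $\kappa e^b=1+\kappa$, the expected total cost equals

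$$\kappa\int_0^b e^s\bigl(C(s)+C'(s)\bigr)\,ds=(1+\kappa)C(b)-\kappa C(0).$$

By (4.4), this is at most

$$\mathbf E\bigl[c(F_0)+W_\ell(F_0)\bigr]+\kappa\,\mathbf E\,W_\ell(F_0)+(1+\kappa)X.$$

Now apply Lemma 4.2. □

**Proof of Theorem 1.1.** Put $\gamma=(1+\kappa)b/a$ and $\beta=2+\kappa+\gamma$. By Lemma 4.5, (4.3) and (2.3), the expected cost is at most $\sum_e c_e\,g(a\omega_e)$, where

$$g(z)=\beta(1-e^{-z})+\gamma ze^{-z}.$$

We have $g(z)\le(\beta+\gamma)z$. Also, $g$ attains its maximum at $z=1+\beta/\gamma$, where its value is $\beta+\gamma e^{-1-\beta/\gamma}$.

Choose $a=0.71$ and $b=\ln(7/3)$. Then $\kappa=3/4$, $(1+\kappa)b<1.483$, $\gamma<2.089$ and $\beta/\gamma>2.3$. Therefore

$$a(\beta+\gamma)=2.75a+2(1+\kappa)b<1.953+2.966<4.92,$$

$$\beta+\gamma e^{-1-\beta/\gamma}<4.839+2.089\cdot0.037<4.92.$$

So $g(a\omega)\le4.92\min\{1,\omega\}$ for all $\omega\ge0$, and (2.1) gives the guarantee.

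The expected number of samples is at most $(a+b)\lambda<1.6\lambda$, and each run and each pruning takes polynomial time. As usual, we assume that the Poisson and continuous random variables can be drawn exactly.

Finally, suppose $\pi$ is explicit. The algorithm uses $R$ only through its set of distinct scenarios, which contains each $D$ independently with probability $1-e^{-a\lambda\pi(D)}$. In Phase II only the first arrival of each scenario can buy edges. These arrival times are independent exponentials of rates $\lambda\pi(D)$. The running time is therefore polynomial in the input size. □

## 5. PROPER FUNCTIONS

Lemma 4.3 uses the fact that a pair stays separated for at most half its distance, whatever the other scenarios are. We have no such bound for general proper functions. We therefore use timed runs in both phases and let the deadlines increase. This gives up the saving of Lemma 4.4, which is why the constant is larger.

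For a list $R$, put $\ell^R=\max_{h\in R}t^h$. Phase I is as before, with deadlines $\ell^R$. The proof of Lemma 4.2 applies unchanged, with the sampled scenarios as the functions $h_i$.

In Phase II, let $R$ denote the list of all scenarios drawn so far, in either phase. To compute $A=\mathsf{Aug}(F,h)$, apply Lemma 3.1 to the $\ell^{R+h}$-run, with bought edges $F$ and deadlines $\ell^{R+h}$. After an arrival $h$, add $A$ to $F$ and $h$ to $R$. The stopping rule and the second stage are as before.

**Proof of Theorem 1.2.** By Claim 2.3 and Lemma 3.1(i), $F\cup A$ connects each class of the $h$-run. Its components are therefore unions of classes, and it satisfies $h$.

Define $\xi(R,h)$ to be the quantity $\xi$ of Corollary 3.2 for this run, with $\ell^0=\ell^R$ and $t=t^h$. Then

$$c(A)+W_{\ell^{R+h}}(F\cup A)\le W_{\ell^R}(F)+2\xi(R,h).$$

These inequalities telescope. So (4.4) and Lemma 4.5 hold, with $X$ the expected sum of $2\xi(R,h)$ over the arrivals.

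For any list $R$, an active moat of the $\ell^R$-run contributes at each time to at most one of the terms $\xi(R-h,h)$. By Theorem 4.1, their sum is at most $c(H(R))$. At time $s$ of Phase II, the current list is a sample of rate $a+s$. Hence (2.2) gives

$$X\le2\int_a^{a+b}\frac{L(r)}r\,dr.$$

Now use $1-e^{-r\omega}\le\min\{1,r\omega\}$ in Lemma 4.5. The coefficient of $c_e$ in the resulting bound is at most

$$\min\Bigl\{\,2+\kappa+2(1+\kappa)\ln(1+b/a),\ \ \bigl((2+\kappa)a+2(1+\kappa)b\bigr)\omega_e\Bigr\}.$$

Choose $a=0.78$ and $b=1$. Then $\kappa<0.582$ and $\ln(1+b/a)<0.826$. The coefficient is at most $\min\{5.196,\ 5.178\,\omega_e\}$, and (2.1) gives the guarantee. The expected number of samples is at most $1.78\lambda$, and each run uses polynomially many steps and oracle calls. □
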